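# On-line quantization with locally optimal grids in nonlinear filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-line quantization filter needs a new grid at every sample, and a fast search cannot be expected to deliver more than a local minimum of the distortion. We bound the error of all such minima for Gaussian densities on $\mathbb R^d$, $d\ge2$, and for their products with factors whose logarithms have bounded first and second derivatives. Every local minimum with $N$ points has quadratic distortion $O(N^{-1/d})$, lies in a ball of radius $O(\sqrt{\log N})$, and is optimal up to a constant factor among quantizers of the same entropy. In the plane its distortion has the optimal order $1/N$. For models with Gaussian noises and with nonlinearities bounded in $C^2$, the on-line filter with exact process noise therefore has total variation error $O(N^{-1/d})$, and $O(1/N)$ in the plane. This holds in probability, uniformly in time, whichever local minima are used. An example shows that Gaussian upper and lower bounds on a density do not even force the distortion of its local minima to tend to zero.

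## 1. Introduction

Consider the state space model

$$X_k=F(X_{k-1})+W_k,\qquad Y_k=G(X_k)+V_k,\tag{1}$$

with $X_k\in\mathbb R^d$. The noises $W_k\sim\mathcal N(0,Q)$ and $V_k\sim\mathcal N(0,Q_v)$ are nondegenerate, and they are independent of one another and of $X_0$. The filter $\pi_t$ is the law of $X_t$ given the measurements $y_1,\dots,y_t$. Quantization methods replace it by a finite sum $\sum_{i=1}^NP_i\delta_{x_i}$.

Pagès and Pham [2] compute the grids off-line and obtain an error of order $N^{-1/d}$ with optimal grids. Higher order estimates for stationary grids are given in [3] and [4]. Feuer and Goodwin [1] quantize the posterior itself, on-line. To make this feasible they suggest fast clustering algorithms, started from the previous grid when sampling is fast. Their error bound is a weighted sum of the distortions of the grids found, so it is informative only if these distortions are small.

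For a globally optimal grid the quadratic distortion is of order $N^{-2/d}$ [5]. But optimal clustering is NP-hard already in the plane [6], and descent methods such as Lloyd's algorithm search only locally. The on-line approach thus rests on the question of *how bad a locally optimal grid of a posterior can be*.

For a log-concave density on the line the local minimum is unique [7]. In higher dimensions, [8], [9] and [10] study the convergence of Lloyd's algorithm to stationary grids, without a rate in $N$ for an arbitrary limit. A constant approximation factor is known when the search may also relocate a point to any distant position [11]. The closest work is that of Mérigot, Santambrogio and Sarrazin [12], who bound the error after a Lloyd step for equal weights, a compact domain and well separated initial points. We know of no published result showing that the distortion of local minima tends to zero, even for the Gaussian density in the plane.

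One obstacle is that the points could crowd into a small region. A second, peculiar to unbounded support, is that almost all of them could be trapped far out in the tails. Section 4 shows that the second really occurs for some densities with Gaussian tails. We control both for the posteriors of (1) when $F$ and $G$ are bounded in $C^2$. In every dimension $d\ge2$ this gives the filtering rate $N^{-1/d}$, which the bounds of [1] and [2] yield for globally optimal grids. It also replaces their growing constants by a random constant whose law does not depend on time.

## 2. Quantization in nonlinear filtering

### 2.1. Locally optimal grids

Let $\rho$ be a positive continuous density with finite second moment. For a grid $\Gamma=(x_1,\dots,x_N)$, $N\ge2$, put

$$u(x)=\min_i|x-x_i|^2,\qquad D=\int u\rho\,dx .$$

We call $\Gamma$ *locally optimal* if it is a local minimum of $D$ on $(\mathbb R^d)^N$. Its points are then distinct, since moving a repeated point lowers $D$.

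Let $\mathcal V_i$ be the Voronoi cells, $P_i=\int_{\mathcal V_i}\rho$ their weights, and $H=-\sum P_i\log P_i$ the entropy. Write $z_i=x-x_i$ and set $z=z_i$ on $\mathcal V_i$, so that $u=|z|^2$ and $\nabla u=2z$. Let $\mathcal F_{ij}$ be the common face of two cells and $L_{ij}=|x_i-x_j|$.

We use the classical first and second order conditions (compare [9]): for all $v_1,\dots,v_N\in\mathbb R^d$,

$$\int_{\mathcal V_i}z\rho=0,\tag{2}$$

$$\sum_{i<j}\frac1{L_{ij}}\int_{\mathcal F_{ij}}(z_i\cdot v_i-z_j\cdot v_j)^2\rho\ \le\ \sum_iP_i|v_i|^2.\tag{3}$$

To obtain them, move $x_i$ to $x_i+tv_i$ and keep the old cells. The term linear in $t$ must vanish, which is (2), and the cost becomes $D+t^2\sum P_i|v_i|^2$. At signed distance $\tau$ from $\mathcal F_{ij}$, the two competing costs differ to first order by $2\tau L_{ij}-2tg$, where $g=z_i\cdot v_i-z_j\cdot v_j$. Reassigning points near a compact interior piece of the face therefore saves $t^2\int g^2\rho/L_{ij}+o(t^2)$. Exhausting the faces gives (3).

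### 2.2. On-line quantization

Let $p_w$ be the density of $W_k$ and $g_k(x)$ the likelihood of $y_k$. Start from $\widetilde\pi_1=\pi_1$. At time $k$ choose *any* locally optimal grid $(x_{k,i})_{i\le N}$ for $\widetilde\pi_k$, with weights $P_{k,i}$ and distortion $D_k$, and set

$$\widehat\pi_k=\sum_iP_{k,i}\delta_{x_{k,i}},\qquad \widetilde\pi_{k+1}(x)\ \propto\ g_{k+1}(x)\sum_iP_{k,i}\,p_w\big(x-F(x_{k,i})\big).\tag{4}$$

**Remark 1.** This is the recursion of [1], with quadratic distortion and with the process noise left unquantized. As there, the output is the measure $\widetilde\pi_t$ before quantization. The choice of local minimum may depend on the past in any way, so warm starts are allowed.

## 3. Error analysis

Throughout, $d\ge2$. The first assumption concerns a single density and the second concerns the model.

**Assumption 1.** $\rho=e^{-\Phi}$, where $\Phi\in C^2(\mathbb R^d)$ and, for some $\Lambda\ge1$,

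$$|\nabla\Phi(x)-Q^{-1}x|\le\Lambda,\qquad\nabla^2\Phi\le Q^{-1}+\Lambda^2I .$$

**Assumption 2.** $F$ and $G$ are $C^2$ and bounded, with bounded first and second derivatives.

**Remark 2.** Assumption 1 allows multimodal densities. Under Assumption 2, $\widetilde\pi_k$ satisfies it with $\Lambda=C(1+|y_k|)$, whatever the earlier grids were. Indeed, minus the logarithm of the predicted density is $\frac12x\cdot Q^{-1}x$ plus a concave function with bounded gradient, and the first two derivatives of $\log g_k$ are $O(1+|y_k|)$.

We write $B_r=B(0,r)$, and $\langle w\rangle_B$ for the average of $w$ over $B$. The following published results are needed only for parts (c) and (d) of Theorem 3.2.

**Lemma 3.1.**

(i) (Serre [14, Theorem 2.3].) *A bounded, compactly supported field $T$ of symmetric nonnegative matrices with $\operatorname{div}T\in L^1$ satisfies $\int(\det T)^{1/(d-1)}\le C_d\|\operatorname{div}T\|_1^{d/(d-1)}$.*

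(ii) (Coifman and Fefferman [15].) *Let $p>1$. If a weight $w$ satisfies $\langle w^p\rangle_{B'}^{1/p}\le C_0\langle w\rangle_{B'}$ on all subcubes $B'$ of a cube $B$, then it is a Muckenhoupt weight on $B$. In particular $\langle\log_+(\langle w\rangle_B/w)\rangle_B\le C(d,p,C_0)$.*

(iii) ([17, Chapters 5 and 13].) *Let $\mu$ and $\gamma$ be bounded complex functions supported in $B_4\subset\mathbb C$, with $|\mu|\le k<1$, and put $K=(1+k)/(1-k)$. The following hold with bounds depending only on $k$.*

- *The equation $\sigma_{\bar\zeta}-\mu\sigma_\zeta=\gamma$ has a continuous solution in $W^{1,2}_{loc}$ with $|\sigma|\le C\|\gamma\|_\infty$.*
- *The equation $\chi_{\bar\zeta}=\mu\chi_\zeta$ has a quasiconformal solution $\chi=\zeta+O(1/\zeta)$. Both $\chi$ and $\chi^{-1}$ are bounded and Hölder continuous on bounded sets. Every Lipschitz solution on $B_4$ is $g\circ\chi$ with $g$ holomorphic.*
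- *The Jacobian of $\chi$ satisfies $|\{\zeta\in B_4:J_\chi<\lambda\}|\le C\lambda^{1/(K-1)}$.*

The last assertion is Astala's area distortion theorem [16] applied to $\chi^{-1}$. We can now state our results.

**Theorem 3.2.** *Let Assumption 1 hold. There are $c,C>0$, depending only on $d$ and $Q$, such that every locally optimal grid with $N\ge2$ points satisfies:*

(a) $\min\big(1,\min_{j\ne i}|x_i-x_j|\big)\ge D\,e^{c|x_i|^2-C\Lambda^2}$ *for every $i$;*

(b) $D\le e^{C\Lambda^2}N^{-1/d}$ *and* $\max_i|x_i|^2\le C(\Lambda^2+\log N)$;

(c) $D\le e^{C\Lambda^2}e^{-2H/d}$;

(d) $D\le e^{C\Lambda^2}N^{-1}$ *if $d=2$.*

**Theorem 3.3.** *Let Assumption 2 hold and let the measurements be generated by (1). Put $\nu=1$ if $d=2$ and $\nu=1/d$ if $d\ge3$. There is a stationary sequence of almost surely finite random variables $\Xi_t$ such that, for all $t\ge1$, all $N\ge2$ and all choices of locally optimal grids in (4),*

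$$\|\pi_t-\widetilde\pi_t\|_{TV}\le\Xi_t\,N^{-\nu}.$$

*For any deterministic sequence with $\sup_k|y_k|\le b$, the same bound holds with a constant depending only on $b$ and the model.*

The proof studies the measure $u\,dx$. Until Section 3.6, constants depend only on $d$ and $Q$ and may change from line to line. We use the notation

$$s(x)=\frac1{\Lambda+|x|},\qquad U(x,r)=r^{-d-2}\int_{B(x,r)}u,\qquad m(x)=U(x,s(x)).$$

Both $\rho$ and $s$ vary by bounded factors over distances $O(s(x))$. The number $m(x)$ measures how coarse the grid is on this scale, and $m(x_i)\le C$ at grid points. We also put

$$r_i=\tfrac12\min_{j\ne i}L_{ij},\qquad h_i=\sup_{\mathcal V_i}|z|\le\infty,\qquad e(a)=\frac{Q^{-1}a}{|Q^{-1}a|}.$$

### 3.1. The shape of the cells

**Lemma 3.4.** *There are constants $\theta\in(0,1)$, $M$ and $C_1$ such that:*

(a) $r_i\ge\theta\min(h_i,s(x_i))$;

(b) *if $|x_i|\ge C_1\Lambda$, $x\in\mathcal V_i$ and $|z|\ge Ms(x_i)$, then $z\cdot e(x_i)\ge|z|/M$.*

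**Proof.** Put $s=s(x_i)$, and let $\mathbb E$ and $\mathbb P$ refer to $\rho$ conditioned on $\mathcal V_i$. In (3), move only $x_i$ and sum over the coordinate directions. Since $L_{ij}\le2|z|$ on $\mathcal F_{ij}$, we get $\int_{\partial\mathcal V_i}|z|\rho\le2dP_i$. For any Lipschitz field $\xi$ with $|\xi|\le1$, the divergence theorem applied to $|z|\rho\xi$ then gives

$$\mathbb E\big[|z|(\xi\cdot\nabla\Phi-\operatorname{div}\xi)\big]\le2d+1.\tag{5}$$

We need two consequences of convexity. First, $\rho(x_i+z)\le e^{-c|z|^2}\rho(x_i+z/2)$ for $|z|\ge C/s$, and $z\mapsto z/2$ maps the cell into itself. Hence $\mathbb E[e^{c|z|^2};|z|\ge C/s]\le2^d$, and so

$$\mathbb E\big[|z||\nabla\Phi|;\ |z|\ge C/s\big]\le C.\tag{6}$$

Second, suppose that $A=\{z\in\mathcal V_i-x_i:|z|\le C_0\ell\}$ has probability at least $1/2$. Let $a\in\mathcal V_i-x_i$ satisfy $\rho(x_i+(1-t)z+ta)\ge c_0\rho(x_i+z)$ for $z\in A$ and $0\le t\le1/2$. As $t$ runs over the multiples of $3C_0\ell/|a|$ in $[0,1/2]$, the sets $(1-t)A+ta$ are disjoint. Each has probability at least $2^{-d-1}c_0$. Therefore

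$$|a|\le12\cdot2^dC_0\ell/c_0.\tag{7}$$

(a) We may assume that $r_i/s$ is smaller than a suitable constant. Let $n$ be the outer normal of the nearest face, and let $\tau=r_i-z\cdot n\ge0$. By (2), $\mathbb E\tau=r_i$, so $\mathbb P(\tau<4r_i)\ge3/4$. With $\xi=-n(1-\tau/4r_i)_+$, (5) and (6) give

$$\Big(\frac1{4r_i}-\frac Cs\Big)\mathbb E\big[|z|;\ \tau<4r_i\big]\le C.$$

Thus $\mathbb P(|z|\le C_0r_i)\ge1/2$. Now (7) applies with $\ell=r_i$ to every $a\in\mathcal V_i-x_i$ with $|a|\le s$, and gives $|a|\le Cr_i<s$. By convexity $h_i\le Cr_i$.

(b) Put $e=e(x_i)$. Since $\int_{\partial\mathcal V_i}(z\cdot n)\rho\ge0$, we have $\mathbb E[z\cdot\nabla\Phi]\le d$. By (2) this gives $\mathbb E|z|^2\le C+C\Lambda\mathbb E|z|$. For large $C_1$, (5) with $\xi=e$ gives $(c/s)\mathbb E|z|\le C+C\mathbb E|z|^2$. As $\Lambda s\le1/C_1$, it follows that $\mathbb E|z|\le Cs$, and so $\mathbb P(|z|\le C_0s)\ge1/2$.

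Suppose that $a\in\mathcal V_i-x_i$ has $|a|=Ms$ and $a\cdot e\le s$, where $M\ge C_0$. Under the displacements used for (7), $\Phi$ increases by at most $C+C(\Lambda+Ms)Ms$. If $C_1\ge M$, this is bounded independently of $M$. For large $M$ we contradict (7). Hence $a\cdot e>|a|/M$ whenever $|a|=Ms$, and convexity extends this to longer vectors. $\square$

Call a cell *small* if $h_i\le s(x_i)$. By part (a), this holds whenever $r_i<\theta s(x_i)$, and a small cell contains $B(x_i,\theta h_i)$. Together with (2), this gives for small cells

$$\Big|\int_{\mathcal V_i}z\,dx\Big|\le\frac{Ch_i^{d+2}}{s(x_i)},\qquad c\,h_i^{d+2}I\le\int_{\mathcal V_i}zz^Tdx\le Ch_i^{d+2}I.\tag{8}$$

Since $\sqrt u$ is 1-Lipschitz, we also have

$$\sup_{B(x,2r)}u\le Cr^2(1+U(x,r)),\qquad\sup_{B(x,r)}u\le Cr^2U(x,r)^{\frac2{d+2}}\ \text{ if }U(x,r)\le1.\tag{9}$$

Finally, if $\sqrt u\le t$ on $B(x,r)$, then by convexity every cell meeting $B(x,r-3t)$ has $h_j\le t$.

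### 3.2. A monotonicity formula

**Lemma 3.5.** *There is $\delta>0$ such that:*

(a) $U(x,2r)\le CU(x,r)$ *for all $x$ and all $r\le cs(x)$;*

(b) *if $h_i\le r\le cs(x_i)$ and $|x_j-x_i|\le r$, then $h_j\le Cr^{1-\delta}h_i^\delta$.*

By chaining, (a) shows that $\int u$ is comparable on nearby balls of comparable radii $O(s)$. We refer to this as *doubling*.

**Proof.** Take a grid point, labelled $0$, as origin, and $s(x_0)$ as unit of length. Assume $h_0\le\kappa$, where $\kappa$ is a small constant. A cell with $i\ne0$ that meets $B_\kappa$ has $r_i\le|x_i|/2\le\kappa$. It is therefore small, and $\theta h_i\le|x_i|/2$. In particular,

$$\sum_{|x_i|\le r}h_i^{d+2}\le C\int_{B_r}u\qquad(h_0\le r\le\kappa).\tag{10}$$

The function $\psi=|x|^2-u=\max_i(2x\cdot x_i-|x_i|^2)$ is convex and nonnegative. On $\mathcal V_i$,

$$\psi=|x_i|^2+2z\cdot x_i,\qquad x\cdot\nabla\psi=\psi+|x_i|^2=2\psi-2z\cdot x_i.$$

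On $B_\kappa\setminus\mathcal V_0$ we have $|x|\le C|x_i|$, and hence $x\cdot\nabla\psi\ge c|x|^2$. Integrating along rays gives $\psi\ge c(|x|^2-h_0^2)$ on $B_\kappa$. So there is a constant $A\ge1$ with $\{\psi<r^2\}\subset B_{Ar}$ for $h_0\le r\le\kappa/A$. For these $r$ define

$$\Theta(r)=r^{-d-2}\int\big[(r^2-\psi)_+-(r^2-|x|^2)_+\big]dx.$$

Then $U(0,r)\le\Theta(r)\le CU(0,Ar)$. The second term in the integrand contributes a constant to $\Theta$. Using $\int\operatorname{div}\big(x(r^2-\psi)_+\big)=0$, we find

$$\Theta'(r)=r^{-d-3}\int_{\psi<r^2}\big[2\psi-d(r^2-\psi)\big]=2r^{-d-3}\sum_i\int_{\mathcal V_i\cap\{2z\cdot x_i<r^2-|x_i|^2\}}z\cdot x_i\,dx.$$

If $|x_i|<r$, the $i$-th integral is at most $\int_{\mathcal V_i}z\cdot x_i\le Crh_i^{d+2}$. By (10), these terms contribute at most $C\Theta(r)$ to $\Theta'(r)$.

If $|x_i|\ge r$, the integral is nonpositive. It is at most $-ch_i^{d+1}|x_i|$ when $|x_i|-\theta h_i/2\le r\le|x_i|$, because its domain then contains a fixed cap of $B(x_i,\theta h_i)$.

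Thus $\Theta_*(r)=e^{-Cr}\Theta(r)$ is nonincreasing, and for $h_0\le r<R\le\kappa/A$,

$$\Theta_*(r)-\Theta_*(R)\ge cR^{-d-2}\sum_{2r\le|x_i|\le R}h_i^{d+2}.$$

We now use Widman's hole-filling device. Let $R=Lr$ with $L\ge2A$. Cells meeting $B_{R/2}$ have $|x_i|\le R$, so

$$\Theta_*(R)\le\Theta_*\Big(\frac R{2A}\Big)\le CR^{-d-2}\sum_{|x_i|\le R}h_i^{d+2}\le C\big(\Theta_*(r)-\Theta_*(R)\big)+CL^{-d-2}\Theta_*(r).$$

For a large fixed $L$ this gives $\Theta_*(Lr)\le(1-c)\Theta_*(r)$. Since $\Theta(h_0)\le C$, we obtain $U(0,r)\le C(h_0/r)^{c}$. With (10), this proves (b).

For (a), the case $U(x,r)\ge\varepsilon$ follows from (9). Otherwise, for a small constant $\varepsilon$, the grid point $x_0$ nearest to $x$ satisfies $|x-x_0|\le h_0\le r/2A$. Centring $\Theta$ at $x_0$, we get

$$U(x,2r)\le C\Theta(3r)\le C\Theta(r/2A)\le CU(x,r).\qquad\square$$

### 3.3. Separation of the grid points

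So far (3) has been used for one point at a time. We now apply it to an oscillating displacement of many points, as in the derivation of the Legendre–Hadamard condition in elasticity.

**Lemma 3.6.** *For every $i$, $r_i\ge c\,s(x_i)\,m(x_i)$.*

**Proof.** Let $f_i$ be real numbers. In (3) take $v_i=f_iv$ and sum over an orthonormal basis of vectors $v$. On $\mathcal F_{ij}$ we have $z_i\cdot z_j=u-L_{ij}^2/2$, so

$$|f_iz_i-f_jz_j|^2=\tfrac12L_{ij}^2(f_i^2+f_j^2)+(f_i-f_j)^2\,z_i\cdot z_j.$$

By the divergence theorem, (2) and Assumption 1,

$$\sum_j\frac{L_{ij}}2\int_{\mathcal F_{ij}}\rho=dP_i-\int_{\mathcal V_i}z\cdot\big(\nabla\Phi(x)-\nabla\Phi(x_i)\big)\rho\ge dP_i-C\Lambda^2\int_{\mathcal V_i}u\rho.$$

Consequently

$$\sum_{i<j}\frac{|f_i-f_j|^2}{L_{ij}}\int_{\mathcal F_{ij}}\big(u-\tfrac12L_{ij}^2\big)\rho\le C\Lambda^2\sum_i|f_i|^2\int_{\mathcal V_i}u\rho.\tag{11}$$

Adding real and imaginary parts extends (11) to complex $f_i$.

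Again take the grid point under study, $x_0$, as origin and $s(x_0)$ as unit. The factor $\Lambda^2$ in (11) is then replaced by a number at most 1. By Lemma 3.4(a) and $m(x_0)\le C$, it suffices to prove $m(x_0)\le Ch_0$ when $h_0$ is small.

Fix a smooth $\chi$, equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$, such that $-t\chi'(t)=\eta(t)^2$ with $\eta$ smooth. Evaluate $\chi$ and $\eta$ at $|x|/r$, put $q=x/|x|$, and define

$$\mathcal I(r)=\int u\chi,\qquad J=r\mathcal I'(r)=\int u\eta^2,\qquad J_q=\int(z\cdot q)^2\eta^2.$$

Let $C'h_0\le r\le c$, with $C'$ large. By Lemma 3.5, the cells meeting $B_{2r}$ have $h_i\le\varepsilon r$, where $\varepsilon=C(h_0/r)^\delta\le1/100$, and they satisfy $\sum h_i^{d+2}\le C\mathcal I$. Their surface areas are $O(h_i^{d-1})$. These facts bound all the error terms below.

The field $\xi=x\chi$ has $\nabla\xi=\chi I-\eta^2qq^T$. In the identity $\int(u\operatorname{div}\xi+2z\cdot\xi)=0$, insert $\xi(x)=\xi(x_i)+\nabla\xi(x)z+O(|z|^2/r)$ and use (8). The result is

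$$J+2J_q=\big(d+2+O(\varepsilon+r)\big)\mathcal I.\tag{12}$$

In (11), let $f_i$ be the value at $x_i$ of $\eta\,e^{\mathrm ik|x|}$, where $k=1/(r\sqrt\varepsilon)$. On a face with normal $n$,

$$|f_i-f_j|^2=k^2L_{ij}^2\big(\eta^2(q\cdot n)^2+O(\sqrt\varepsilon)\big).$$

Also $\rho=\rho(0)(1+O(r))$ on $B_{2r}$. Dividing (11) by $k^2\rho(0)$, we obtain

$$\sum_{i<j}\int_{\mathcal F_{ij}}\eta^2(q\cdot n)^2\big(uL_{ij}-\tfrac12L_{ij}^3\big)\le C(\sqrt\varepsilon+r)\mathcal I.\tag{13}$$

Apply the divergence theorem on each cell to the fields $\eta^2u(z\cdot q)q$ and $\eta^2(z\cdot q)^2z$. Since $z_i-z_j=L_{ij}n$, this gives

$$\sum_{i<j}\int_{\mathcal F_{ij}}\eta^2(q\cdot n)^2uL_{ij}=J+2J_q+O(\varepsilon)\mathcal I,$$

$$\sum_{i<j}\int_{\mathcal F_{ij}}\eta^2(q\cdot n)^2\frac{L_{ij}^3}4\le\sum_{i<j}\int_{\mathcal F_{ij}}\eta^2\big[(z_i\cdot q)^2+(z_j\cdot q)^2\big]\frac{L_{ij}}2=(d+2)J_q+O(\varepsilon)\mathcal I.$$

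So (13) yields $J\le2(d+1)J_q+C(\sqrt\varepsilon+r)\mathcal I$. Combining this with (12),

$$r\mathcal I'(r)\le\big(d+1+C(h_0/r)^{\delta/2}+Cr\big)\mathcal I(r).$$

The last two terms in the bracket have bounded integrals against $dr/r$. As $\mathcal I(C'h_0)\le Ch_0^{d+2}$, we conclude that $\mathcal I(c)\le Ch_0$. By doubling, $m(x_0)\le Ch_0$. $\square$

### 3.4. The tails

Doubling alone would allow the grid to become exponentially finer far from the origin. The next lemma shows that it must become coarser.

**Lemma 3.7.** *For all $x\in\mathbb R^d$ and all grid points $x_i$,*

$$m(x)\ge De^{-C(\Lambda+|x|)^2},\qquad m(x_i)\ge De^{c|x_i|^2-C\Lambda^2}.\tag{14}$$

**Proof.** From $\int\operatorname{div}(xu\rho)=0$ and (2) we get $\int u\,(x\cdot\nabla\Phi)\rho=(d+2)D$. Hence $\int|x|^2u\rho\le C\Lambda^2D$, and at least half of $D$ comes from $B_{C\Lambda}$. Covering this ball with bounded overlap by balls $B(x,s(x))$ gives $D\le C\sup_{B_{C\Lambda}}m$. Any point $x$ is joined to any point of $B_{C\Lambda}$ by a chain of $C(\Lambda+|x|)^2$ such balls. Doubling now proves the first inequality.

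For the second, we use coordinates centred at a distant point $a$, with unit of length $\ell(a)=1/|Q^{-1}a|\asymp s(a)$. In these coordinates $\nabla\Phi-e(a)\to0$ uniformly on bounded sets as $|a|/\Lambda\to\infty$.

*Step 1. There are $L,\varepsilon_0,C_2$ such that*

$$|a|\ge C_2\Lambda,\quad m(a)\le\varepsilon_0\quad\Longrightarrow\quad m\big(a-L\ell(a)e(a)\big)\le\tfrac12m(a).\tag{15}$$

Fix $L$ and suppose that no $\varepsilon_0,C_2$ work. Take a sequence of counterexamples with $m(a)\to0$, $|a|/\Lambda\to\infty$ and $e(a)\to e$. In the new coordinates, divide $u\,dx$ and $zz^Tdx$ by $\int_{B_1}u$. By doubling, a subsequence converges locally weakly to measures $\mu\ne0$ and $\mathsf M\,d\mu$. Here $\mathsf M$ is a symmetric matrix field of trace one, $\mu(B_1)\le1$, and

$$\mu(B(y,1))\le e^{C(1+|y-y'|)}\mu(B(y',1))\quad\text{for all }y,y'.\tag{16}$$

By (9) and doubling, the cell diameters tend to zero locally uniformly. Hence (8) gives $\mathsf M\ge\lambda I$ for a constant $\lambda>0$.

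For a smooth compactly supported field $\xi$, (2) gives

$$\int u\operatorname{div}\xi=-2\sum_i\int_{\mathcal V_i}z\cdot\Big(\xi(x)-\xi(x_i)\frac{\rho(x)}{\rho(x_i)}\Big)dx.$$

The bracket equals $\nabla\xi\,z+(e\cdot z)\xi+o(|z|)$. In the limit,

$$\int\big(\operatorname{div}\xi+2\,\mathsf M:\nabla\xi+2\,\xi\cdot\mathsf Me\big)d\mu=0.\tag{17}$$

We turn (17) into a growth estimate. Put $\sigma^2=18d/\lambda^2$ and

$$w(y)=\log\int e^{-|x-y|^2/2\sigma^2}d\mu(x).$$

Let $\mathbb E_y$ be the expectation under the probability measure proportional to $e^{-|x-y|^2/2\sigma^2}d\mu(x)$, and let $Z=(x-y)/\sigma^2$. Then

$$\nabla w=\mathbb E_yZ,\qquad\Delta w+d/\sigma^2=\mathbb E_y|Z-\mathbb E_yZ|^2.$$

By (16), $|\nabla w|\le C$ and $w(y)=\log\mu(B(y,1))+O(1)$. Also by (16), we may take for $\xi$ in (17) a constant vector times the Gaussian weight. With $\overline{\mathsf M}=\mathbb E_y\mathsf M$, this gives

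$$(I+2\overline{\mathsf M})\nabla w=2\overline{\mathsf M}e-2\,\mathbb E_y\big[\mathsf M(Z-\mathbb E_yZ)\big].$$

Since $\lambda I\le\mathsf M\le I$, it follows that

$$e\cdot\nabla w\ge\frac{2\lambda}3-2\sqrt{\Delta w+d/\sigma^2}\ge\frac\lambda6-\frac3\lambda\Delta w.$$

The average of $\Delta w$ over a ball of radius $R$ is $O(1/R)$. So, for a large constant $R$, the function $\bar w(y)=\langle w\rangle_{B(y,R)}$ satisfies $e\cdot\nabla\bar w\ge\lambda/12$ and $|\bar w-w|\le C$. Hence $\mu(B(-Le,2))\le Ce^{-\lambda L/12}$.

Along our sequence, the ratio $m(a-L\ell(a)e(a))/m(a)$ thus has upper limit at most $Ce^{-\lambda L/12}$, with $C$ independent of $L$. For large $L$ this is a contradiction.

*Step 2. If $|x_i|\ge C_3\Lambda$, there is a point $a$ with $|a-x_i|\le Cs(x_i)$ and $m(a)\le\varepsilon_0$.*

Use the coordinates centred at $x_i$, and put $e=e(x_i)$. Fix a large $R$, and then take $C_3$ large. By Lemma 3.4(b), there is a constant $M'$ such that $e\cdot\nabla\sqrt u\ge1/(2M)$ almost everywhere on $B_{(2M+1)R}\cap\{\sqrt u\ge M'\}$. We have $\sqrt u\le R$ on $B_R$. Following lines in the direction $-e$, we find

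$$\sqrt u\le M'\quad\text{on }B(b,R),\qquad b=-2MRe.$$

The cells meeting $B(b,3R/4)$ therefore have $h_j\le M'$, and $r_j\ge ch_j$ by Lemma 3.4(a). For these cells (2) gives, as $C_3\to\infty$,

$$\int_{\mathcal V_j}z\cdot e=\int_{\mathcal V_j}(z\cdot e)\Big(1-\frac{\rho}{\rho(x_j)}\Big)=\int_{\mathcal V_j}(z\cdot e)\big(1-\exp(-z\cdot e)\big)+o(1)\,h_j^{d+2}\ge c\int_{\mathcal V_j}u.$$

Let $\chi\ge0$ equal 1 on $B(b,R/2)$, vanish outside $B(b,3R/4)$, and have gradient $O(1/R)$. In the identity $2\int\chi\,z\cdot e=-\int u\,e\cdot\nabla\chi$, replace $\chi$ by $\chi(x_j)$ on each cell on the left. The error and the right side are both $O(R^{d-1})$. Thus $\int_{B(b,R/4)}u\le CR^{d-1}$, so some point of this ball has $m\le C/R$. Choose $R\ge C/\varepsilon_0$.

*Step 3.* For $|x_i|<C_3\Lambda$, the second inequality in (14) follows from the first. Otherwise start at the point $a$ of Step 2, for which $m(a)\le Cm(x_i)$ by doubling, and iterate (15). If $C_2$ is large, each move lowers $a\cdot Q^{-1}a$ by an amount between $L$ and $2L$. The iteration therefore enters $B_{C_2\Lambda}$, after $n\ge c|x_i|^2-C\Lambda^2$ moves. The first inequality in (14), applied at the final point, gives $De^{-C\Lambda^2}\le C2^{-n}m(x_i)$. $\square$

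### 3.5. Proof of Theorem 3.2

**Parts (a) and (b).** Let $m_*(x)=De^{c|x|^2-C\Lambda^2}$ be the function in (14). Lemmas 3.6 and 3.7 give

$$m_*(x_i)\le m(x_i)\le C,\qquad r_i\ge c\,s(x_i)m_*(x_i).$$

After a change of constants this is (a). The balls $B(x_i,cs(x_i)m_*(x_i))$ are disjoint, and $sm_*$ varies by a bounded factor on each of them. Therefore

$$N\le C\int(sm_*)^{-d}dx\le e^{C\Lambda^2}D^{-d}.$$

Assumption 1 implies $\rho(x)\ge e^{-C(\Lambda+|x|)^2}$. A volume count in $B_1$ then gives $D\ge e^{-C\Lambda^2}N^{-2/d}$. Inserting this in $m_*(x_i)\le C$ bounds $|x_i|$ and completes (b).

**A stress tensor.** We use the Irving–Kirkwood construction from statistical mechanics. For a small cell with Lebesgue centroid $c_i$, define

$$A_i=\frac1{2|\mathcal V_i|}\int_{\mathcal V_i}\int_{\mathcal V_i}\int_0^1(x-y)(x-y)^T\,\delta_{tx+(1-t)y}\,dt\,dx\,dy.$$

This is a nonnegative matrix measure on $\mathcal V_i$. Its density is $O(h_i^2)$, since $\max(t,1-t)\ge1/2$. Integration along segments gives $\int\nabla\xi:A_i=\int_{\mathcal V_i}(x-c_i)\cdot\xi$. In particular $\int A_i=\int_{\mathcal V_i}(x-c_i)(x-c_i)^T$.

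On an open set covered by small cells, put $S=uI+2\sum A_i$, and let $h=h_i$ on $\mathcal V_i$. Then $\operatorname{div}S=2(c_i-x_i)$ on $\mathcal V_i$, with no terms on the faces. By (8), and because $\mathcal V_i$ contains $B(x_i,\theta h_i)$,

$$uI\le S\le Ch^2I,\qquad|\operatorname{div}S|\le\frac{Ch^2}s,\qquad(1+c_1)I\le\frac{\int_{\mathcal V_i}S}{\int_{\mathcal V_i}u}\le3I,\tag{18}$$

where $c_1>0$ is a constant.

**Part (c).** We claim that $\langle u^{d/(d-1)}\rangle_B^{(d-1)/d}\le C\langle u\rangle_B$ for $B=B(x,r)$ with $r\le s(x)$. If $U(x,r)\ge\varepsilon$, this follows from (9). Otherwise the cells meeting $B(x,2r)$ are small and lie in $B(x,3r)$. Take a cutoff $\chi$ equal to 1 on $B$ and supported in $B(x,2r)$. By (18) and doubling, $\|\operatorname{div}(\chi S)\|_1\le Cr^{-1}\int_Bu$. Lemma 3.1(i) then proves the claim. By doubling it also holds for cubes.

Cover $\mathbb R^d$ with bounded overlap by cubes $B$ of side $cs$. By (14), for $x\in B$,

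$$\log_+\frac1{u(x)}\le\log_+\frac1D+C(\Lambda+|x|)^2+\log_+\frac{\langle u\rangle_B}{u(x)}.$$

We have $\int|x|^2\rho\le C\Lambda^2$, so Lemma 3.1(ii) gives $\int\rho\log_+(1/u)\le\log_+(1/D)+C\Lambda^2$.

By Lemma 3.4(a), $P_i\ge c\rho(x_i)\min(h_i,s(x_i))^d$. Hence, for $x\in\mathcal V_i$,

$$-\log P_i\le\frac d2\log_+\frac1{u(x)}+C(\Lambda+|x_i|)^2.$$

Integrate against $\rho$ and use $D+\sum P_i|x_i|^2=\int|x|^2\rho\le C\Lambda^2$. We obtain $H\le\frac d2\log(1/D)+C\Lambda^2$, which is (c).

**Part (d).** It suffices to show that, for every $i$,

$$\#\big(\Gamma\cap B(x_i,s(x_i)/2)\big)\le C/m(x_i).\tag{19}$$

Indeed, choose a maximal family of disjoint balls $B(x_i,s(x_i)/10)$. The corresponding balls in (19) cover $\Gamma$, so $N\le C\int(s^2m_*)^{-1}\le e^{C\Lambda^2}/D$.

Put $m_0=m(x_i)$. If $m_0\ge\varepsilon$, then (19) follows from Lemma 3.6 and doubling. Suppose $m_0<\varepsilon$, and take $x_i$ as origin and $s(x_i)$ as unit. All cells meeting $B_8$ are then small, with diameters tending to zero with $\varepsilon$.

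*Averaging.* Fix a small $\tau$, chosen before $\varepsilon$. Maximizing over the cells that meet $B_8$, set

$$\ell(x)=\max_j\big(h_j/\tau-\tau|x-x_j|\big).$$

This function is $\tau$-Lipschitz. For $x\in B_5$ it satisfies $\ell(x)\ge h(x)/2\tau$, and every cell meeting $B(x,\ell(x))$ has $h_j\le2\tau\ell(x)$.

Also $\ell\le C_\tau h$ on $B_5$. To see this, note that the maximizing index has $|x-x_j|\le h_j/\tau^2$. If $h_j\ge h(x)$, then Lemma 3.5(b) with $r=2h_j/\tau^2$ gives $h_j\le C_\tau h(x)$.

Let $\eta\ge0$ be smooth, supported in $B_1$ and equal to 1 on $B_{1/2}$. With $T_y(x)=x+\ell(x)y$, define

$$\widetilde S(x)=\int S(T_yx)\operatorname{cof}\nabla T_y(x)\,\eta(y)\,dy,\qquad p(x)=\ell^{-2}\sum_j\eta\Big(\frac{x_j-x}\ell\Big)\int_{\mathcal V_j}u.$$

By doubling, the sum $\ell^{-2}\sum h_j^4$ over the cells meeting $B(x,\ell)$ is at most $Cp$, with $C$ independent of $\tau$. Use $\nabla T_y=I+O(\tau)$ and freeze $\eta$ on each cell. Then (18) gives

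$$\widetilde S=p\,(\Sigma+O(\tau)),\qquad\Sigma=\Sigma^T,\quad(1+c_1)I\le\Sigma\le3I.$$

The maps $T_y$ are bi-Lipschitz. A change of variables in the weak formulation shows that

$$\operatorname{div}\big[(S\circ T_y)\operatorname{cof}\nabla T_y\big]=\det\nabla T_y\,(\operatorname{div}S)\circ T_y.$$

Thus $|\operatorname{div}\widetilde S|\le Cp$. Once $\tau$ is fixed, $\ell\asymp h$ and $p\asymp h^2$.

*A quasiconformal map.* Identify $\mathbb R^2$ with $\mathbb C$, and write the linear map $\operatorname{cof}\widetilde S$ as $v\mapsto\alpha(v+\mu\bar v)$. For small $\tau$,

$$|\alpha|\asymp h^2,\qquad|\mu|\le k:=\frac{2-c_1}{4+c_1}+C\tau<\frac12,\qquad\text{so that }K<3.$$

Up to sign and order, the curls of the rows of $\operatorname{cof}\widetilde S$ are the components of $\operatorname{div}\widetilde S$. Hence $\alpha_{\bar\zeta}-(\mu\alpha)_\zeta=\gamma\alpha$ with $|\gamma|\le C$.

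Set $\mu=\gamma=0$ outside $B_4$, and take $\sigma$ and $\chi$ from Lemma 3.1(iii). The form $e^{-\sigma}\alpha(d\zeta+\mu\,d\bar\zeta)$ is closed on $B_4$. It is therefore $df$ for a Lipschitz function $f=g\circ\chi$, and

$$h^2\asymp|f_\zeta|=|g'\circ\chi|\,|\chi_\zeta|.\tag{20}$$

Near any point $\zeta_0$, the derivative of $e^{\sigma(\zeta_0)}f$ has uniformly positive symmetric part. So $f$ is locally injective, and $g'$ has no zeros.

By doubling, $\int_{B_4}|\nabla f|\le Cm_0$. Hence $f$ has oscillation $O(m_0)$ on some circle of radius between 3 and 4, and by the maximum principle also on $B_3$. Cauchy's estimate gives $|g'|\le C_4m_0$ on $\chi(B_2)$.

On the other hand, $\int_{B_1}|\chi_\zeta|^2\le C|\chi(B_1)|\le C$. Integrating (20) therefore gives $\sup_{\chi(B_1)}|g'|\ge cm_0$. Harnack's inequality for $\log(C_4m_0/|g'|)$ now gives $|g'|\ge cm_0$ on all of $\chi(B_1)$. The constants in these estimates are uniform, by the Hölder bounds on $\chi$ and $\chi^{-1}$.

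Finally $|\mathcal V_j|\ge ch_j^2$, so the number of grid points in $B_{1/2}$ is at most

$$C\int_{B_1}h^{-2}\le\frac C{m_0}\int_{B_1}J_\chi^{-1/2}\le\frac C{m_0}.$$

The last step is Astala's bound, since $1/(K-1)>1/2$. This proves (19). $\square$

### 3.6. Proof of Theorem 3.3

Constants now depend on the model. We combine the telescoping argument of Del Moral and Guionnet [18] with the second order cancellation of stationary grids used in [3].

Extend $(V_k)$ to an i.i.d. sequence indexed by $\mathbb Z$, and put $a_k=1+|V_k|$. Then $1+|y_k|\le Ca_k$. By Remark 2 and Theorem 3.2,

$$D_k\le e^{Ca_k^2}N^{-\nu}.\tag{21}$$

Fix $t$, and define backwards

$$b_t=1,\qquad\beta_k=g_kb_k,\qquad b_{k-1}(x)=\int p_w(x'-F(x))\beta_k(x')\,dx'.$$

Since $F$ is bounded, the Cauchy–Schwarz inequality gives $b_{k-1}(x)^2\le C(\sup\beta_k)\,b_{k-1}(x'')$ for all $x,x''$. Together with $b_{k-1}\ge\inf\beta_k$, this yields

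$$\operatorname{osc}\log b_{k-1}\le C+\tfrac12\operatorname{osc}\log\beta_k.$$

As $\operatorname{osc}\log g_k\le Ca_k$, it follows that

$$\operatorname{osc}\log\beta_k\le Z_k:=C\sum_{j\ge0}2^{-j}a_{k+j}.$$

Given $y_1,\dots,y_t$, the state is a Markov chain with transition densities

$$\frac{p_w(x'-F(x))\beta_j(x')}{b_{j-1}(x)}\ge e^{-Z_j}\inf_{x''}p_w(x'-F(x'')).$$

The infimum has positive integral. So, for $|f|\le1$, the functions $f_k(x)=\mathbb E[f(X_t)\mid X_k=x,y_{k+1},\dots,y_t]$ satisfy

$$\operatorname{osc}f_k\le2\prod_{j=k+1}^t(1-ce^{-Z_j}).$$

Let $\Pi_k$ be the estimate of $f(X_t)$ given by the exact filter started from $\widetilde\pi_k$ at time $k$. Then $\Pi_1=\pi_tf$ and $\Pi_t=\widetilde\pi_tf$. Starting instead from $\widehat\pi_k$ gives $\Pi_{k+1}$. Therefore

$$\Pi_{k+1}-\Pi_k=\frac{(\widehat\pi_k-\widetilde\pi_k)\varphi}{\widehat\pi_kb_k},\qquad\varphi(x)=\int p_w(x'-F(x))\,\beta_{k+1}(x')\big(f_{k+1}(x')-\Pi_k\big)dx'.$$

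The number $\Pi_k$ is an average of $f_{k+1}$, so Assumption 2 gives $\|\nabla^2\varphi\|_\infty\le C\sup\beta_{k+1}\operatorname{osc}f_{k+1}$. By (2), the numerator is at most $\frac12\|\nabla^2\varphi\|_\infty D_k$ in absolute value. The denominator is at least $\inf\beta_{k+1}$. Summing over $k$ and using (21) proves the bound, with

$$\Xi_t=C\sum_{k=-\infty}^{t-1}\exp\Big(Ca_k^2+Z_{k+1}-c\sum_{j=k+2}^te^{-Z_j}\Big).$$

This sequence is stationary. As $k\to-\infty$, the integrable stationary variables $a_k^2$ and $Z_{k+1}$ are almost surely $o(|k|)$, while the inner sum grows linearly by the ergodic theorem. Hence $\Xi_t<\infty$ almost surely. For bounded deterministic data, take $a_k=1+b$. $\square$

### 3.7. Discussion

Parts (c) and (d) of Theorem 3.2 are sharp up to constants. By the Shannon lower bound, every quantizer of $\rho$ with entropy $H$ has $D\ge c_\rho e^{-2H/d}$, and $H\le\log N$. Thus, in every dimension, a locally optimal grid followed by entropy coding wastes only a bounded number of bits. The radius in (b) has the same order as that of globally optimal Gaussian grids [13]. In the plane, the filter error $N^{-1}$ improves on the Monte Carlo order $N^{-1/2}$ for the same number of points.

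The results have the following limits.

- For $d\ge3$ we do not obtain the distortion exponent $2/d$ in terms of $N$, which globally optimal grids attain.
- The filtering theorem requires bounded $F$ and $G$, so it does not cover the numerical example of [1].
- The integrals over cells are taken to be exact, and we do not bound the time that a descent method needs to reach a local minimum.

## 4. Examples

Two examples show why the hypotheses of Theorem 3.2 cannot simply be dropped.

*Stationarity is not enough.* For $\rho=\mathcal N(0,I)$, place an optimal scalar quantizer on one coordinate axis. This is a fixed point of Lloyd's algorithm, and $D\ge d-1$ for every $N$. The same observation for a square is made in [12]. An on-line search must therefore be able to leave saddle points.

*Gaussian tail bounds are not enough.* Let $\phi$ be the standard Gaussian density, and let

$$\rho(x)\propto\sum_{k\ge0}\varepsilon_k\phi(x-a_k),\qquad\varepsilon_k=e^{-|a_k|^2/100},\quad a_0=0,\quad|a_{k+1}|\ge2|a_k|+1.$$

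This density is smooth and satisfies $ce^{-|x|^2/2}\le\rho(x)\le Ce^{-c|x|^2}$. We choose the $a_k$ inductively.

Let $\rho_{<k}$ be the sum of the terms with index less than $k$, and let $b_k$ be its barycentre. Choose $R_k$ so that all optimal $k$-point grids of $\phi$, which form a compact set, lie in the open ball $B_{R_k}$. Consider grids with $x_0\in\overline B(b_k,1)$ and $x_1,\dots,x_k\in\overline B(a_k,R_k)$. Up to the normalizing constant, their distortion is

$$\int|x-x_0|^2\rho_{<k}\,dx+\varepsilon_k\Big(\int\min_{1\le j\le k}|x+a_k-x_j|^2\phi(x)\,dx+o(1)\Big)$$

as $|a_k|\to\infty$, uniformly in the grid and in the later $a_j$. Indeed, the tail of $\rho_{<k}$ beyond radius $|a_k|/3$ contributes $o(\varepsilon_k)$. So do the later terms, and the part of the $k$-th term that is nearest to $x_0$.

For large $|a_k|$, the minimum over this compact set of grids is therefore attained in its interior. It is a locally optimal grid with $k+1$ points, only one of which is near the origin. Its distortion stays bounded away from zero as $k\to\infty$.

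Moment conditions, which suffice for globally optimal grids [5], thus cannot replace the condition on $\nabla\Phi$.

## 5. Conclusion

For densities satisfying Assumption 1, local optimality keeps the points of a grid from crowding together or accumulating in the tails. This gives a distortion bound in every dimension $d\ge2$, the optimal order in terms of entropy, and the optimal order in terms of grid size in the plane. Under Assumption 2, the on-line filter (4) consequently converges in probability, uniformly in time and at an explicit rate, without any global optimization of its grids.
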